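# The Exact Small-Gain Limit for Input-to-State Stability of Newton-Type Methods under Strong Subregularity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Josephy–Newton iterations are input-to-state stable (ISS) if the regularity constant $\kappa$ of the Newton model and the Lipschitz constant $\gamma$ of the model error satisfy $\kappa\gamma<1$. We determine how far this condition can be relaxed when the solution is strongly subregular with constant $\lambda$. We allow every method that accesses the problem through function values and subproblems of a fixed model. In Banach spaces, ISS can be guaranteed if and only if $\gamma<1/\kappa+1/(2\lambda)$. From this threshold on, no method, even a randomized one, converges locally on all such problems in $\ell_\infty$. Below it, we find the optimal asymptotic gain in $\ell_\infty$. For the worst norm in dimension $n$, the cost of stabilization becomes linear in $n$ at this threshold and exponential at $\gamma=1/\kappa+1/\lambda$. Strong regularity or uniform convexity removes the intermediate regime.

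## I. Introduction

A generalized equation asks for a point $\bar z$ that solves

$$f(z)+F(z)\ni 0, \tag{1}$$

with a single-valued $f$ and a set-valued $F$. Optimality systems and variational inequalities have this form. Given a linear model $H$ of $f$, the Josephy–Newton method replaces (1) by the subproblems

$$f(z_k)+H(z_{k+1}-z_k)+F(z_{k+1})\ni 0. \tag{2}$$

Cunis and Kolmanovsky [1] proved that such iterations are locally input-to-state stable if $\kappa\gamma<1$. Here $\kappa$ is the strong regularity constant of $H+F$, and $\gamma$ is the Lipschitz constant of $f-H$. They also analysed multistep schemes, and they named weaker regularity and Lipschitz assumptions as a goal for further work.

We ask how large $\gamma$ may be if the subproblems can be combined in any way. We keep $H$ fixed and assume that $f+F$ is strongly subregular at $\bar z$ with constant $\lambda$, which is automatic for some $\lambda$ when $\kappa\gamma<1$. The answer depends on

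$$q=\lambda\,(\gamma-1/\kappa). \tag{3}$$

In Hilbert spaces, the theory of nonmonotone proximal methods [3]–[5] leads to the condition $q<1$. The stricter condition $q<1/2$ arises there only for unrelaxed iterations. We show that in Banach spaces, the setting of [1], the value $1/2$ is a barrier for all methods. The obstruction occurs in the supremum norm, which is common in optimal control.

We make three contributions. First, we give a method that is ISS in every Banach space if $q<1/2$, and we prove that no method is locally convergent on the whole class if $q\ge1/2$. Second, for $0\le q<1/2$ we show that the infimum of the asymptotic gains achievable in $\ell_\infty$, with respect to errors in the subproblem solutions, is

$$\Gamma^*=1+\frac{\lambda\gamma}{1-2q}. \tag{4}$$

Third, we determine the effect of finite dimension, uniform convexity and strong regularity, as summarized in Table I.

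**Table I.** Worst-case number of steps per halving of the error bound. Constants may depend on $\kappa,\gamma,\lambda$ and, where relevant, on the modulus of convexity.

| Setting | $q<1/2$ | $1/2\le q<1$ | $q\ge1$ |
|---|---|---|---|
| All Banach spaces | $O(1)$ | no convergent method | no convergent method |
| Dimension $n$, worst norm | $O(1)$ | $\Theta(n)$ | $2^{\Theta(n)}$ |
| Uniformly convex space, or strongly regular problem | $O(1)$ | $O(1)$ | dimension-dependent for deterministic methods |

## II. Preliminaries

Let $Z$ and $Z'$ be real Banach spaces, $f:Z\to Z'$, $F:Z\rightrightarrows Z'$, and let $H:Z\to Z'$ be bounded and linear. We write $\ell_\infty^n$ for $\mathbb R^n$ with the maximum norm, $\mathbf 1$ for the vector of ones, and $\odot$ for the coordinatewise product.

### A. Regularity

**Assumption 1.** The constants $\kappa,\gamma,\lambda>0$ satisfy $\kappa\gamma\ge1$, and:

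- (a) $R=(H+F)^{-1}$ is single-valued on $Z'$ and $\kappa$-Lipschitz;
- (b) $r=H-f$ is $\gamma$-Lipschitz;
- (c) $\bar z$ solves (1), and $\|z-\bar z\|\le\lambda\|p\|$ whenever $p\in f(z)+F(z)$.

Conditions (a) and (c) are global forms of strong regularity and strong subregularity [2]. Our counterexamples satisfy them, and hence also their local forms. The case $\kappa\gamma<1$ is covered by [1].

Throughout, let

$$T=r\circ R,\qquad \bar w=r(\bar z),\qquad t=\frac1{\kappa\gamma}\in(0,1],\qquad \nu=\frac1{\lambda\gamma},$$

so that $q=(1-t)/\nu$. Then $R(\bar w)=\bar z$, and $T$ is $(1/t)$-Lipschitz with fixed point $\bar w$. Since $w-T(w)\in(f+F)(R(w))$,

$$\nu\|T(w)-\bar w\|\le\nu\gamma\|R(w)-\bar z\|\le\|w-T(w)\|. \tag{5}$$

Conversely, every such map comes from a generalized equation.

**Lemma 1.** Let $T:X\to X$ be $(1/t)$-Lipschitz with $T(\bar w)=\bar w$, and suppose that $\nu\|T(w)-\bar w\|\le\|w-T(w)\|$ for all $w$. Then

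$$f=0,\qquad H=\gamma\,\mathrm{id},\qquad F(z)=\{w-T(w): T(w)=\gamma z\}$$

satisfy Assumption 1 on $Z=Z'=X$, with $R=T/\gamma$ and $\bar z=\bar w/\gamma$.

*Proof.* We have $(H+F)(z)=\{w:T(w)=\gamma z\}$, which gives (a). Condition (b) is immediate. If $p\in F(z)$, then $\|p\|\ge\nu\|\gamma z-\bar w\|=\|z-\bar z\|/\lambda$. ∎

### B. Newton-Type Methods

**Definition 1.** A *method* is a rule that chooses $w_k\in Z'$ from the data $z_0,f(z_0),\dots,z_k,f(z_k)$ and then receives

$$z_{k+1}=R(w_k)+v_k. \tag{6}$$

The rule may depend on the spaces, on $H,\kappa,\gamma,\lambda$, and on a random seed. On $\ell_\infty$, we require it to be measurable for the $\sigma$-algebra generated by the coordinates.

Memory and computation are unrestricted, but $F$ is accessible only through (6). Iteration (2) is the choice $w_k=r(z_k)$. The disturbance $v_k$ is the error made in solving the subproblem. A remainder $e_k$ in the subproblem is a special case, with $\|v_k\|\le\kappa\|e_k\|$.

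Put $\|\mathbf v\|_\infty=\sup_k\|v_k\|$ and $\delta=\gamma\|\mathbf v\|_\infty$. Each step evaluates $T$ approximately:

$$\|r(z_{k+1})-T(w_k)\|\le\delta. \tag{7}$$

### C. Input-to-State Stability

**Definition 2.** A method is *ISS with time constant* $N$ if

$$\|z_k-\bar z\|\le C\,2^{-k/N}\|z_0-\bar z\|+C\|\mathbf v\|_\infty \tag{8}$$

for all problems under consideration and all $z_0$, $\mathbf v$ and $k$. It has *asymptotic gain* $\Gamma$ if $\limsup_k\|z_k-\bar z\|\le\Gamma\|\mathbf v\|_\infty$ always holds.

Constants denoted by $C$ depend only on $\kappa,\gamma,\lambda$ and the tuning parameters of the method, never on the spaces. Steps in inner loops are counted. All our upper bounds use deterministic methods.

## III. Main Results

We first treat $q<1/2$ and then prove the matching lower bound. Finite dimensions, stronger assumptions and earlier work follow.

### A. An Anchored Josephy–Newton Method

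We combine Halpern's anchoring [6] with a slowly moving anchor. Fix $\tau\in(0,t)$ and $h\in(0,1)$, set $y_0=g_0=r(z_0)$, and use (6) with

$$w_k=(1-\tau)y_k+\tau g_k,\qquad g_{k+1}=r(z_{k+1}),\qquad y_{k+1}=(1-h)y_k+hg_{k+1}. \tag{9}$$

If $Z'$ is $\ell_\infty$ or $\ell_\infty^n$, we also consider a *rate-limited* variant. For $k\ge1$, it takes for $g_{k+1}$ the coordinatewise projection of $r(z_{k+1})$ onto the ball of radius $\|w_k-w_{k-1}\|/t$ around $g_k$.

**Theorem 1.** Let Assumption 1 hold with $q<1/2$.

- (a) For suitable $\tau$ and $h$, method (9) is ISS. The parameters and the time constant depend only on $\kappa,\gamma,\lambda$.
- (b) Let $Z'$ be $\ell_\infty$ or $\ell_\infty^n$, and let $\varepsilon>0$. For suitable $\tau$ and $h$, independent of $n$, the rate-limited variant is ISS with asymptotic gain $\Gamma^*+\varepsilon$.

*Proof.* Let $D_k=\|g_{k+1}-g_k\|$. We claim that

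$$\|g_{k+1}-T(w_k)\|\le\delta,\qquad D_{k+1}\le\|w_{k+1}-w_k\|/t+\chi\delta, \tag{10}$$

with $\chi=2$ for (9) and $\chi=0$ for the variant. For (9), both bounds follow from (7).

For the variant, the second bound holds by construction. The first holds for $k=0$ by (7). If it holds for $k-1$, the point $g_k+T(w_k)-T(w_{k-1})$ lies in the limiting ball and within $\delta$ of $T(w_k)$. Each coordinate of $g_{k+1}$ lies between the corresponding coordinates of this point and of $r(z_{k+1})$. So the bound holds for $k$.

Choose $\tau<t$ such that $p=(1-\tau)/\nu<1/2$, and put

$$\theta=\frac p{1-p}<1,\qquad c=\frac{\tau}{\nu(1-p)},\qquad \omega=1-\frac\tau t>0.$$

Let $Y_k=\|y_k-\bar w\|$ and $e_k=\gamma\|R(w_k)-\bar z\|$. By (5) and (10),

$$\nu e_k\le\|w_k-T(w_k)\|\le(1-\tau)(Y_k+e_k)+\tau(D_k+\delta).$$

Hence

$$e_k+\delta\le\theta Y_k+cD_k+(1+c)\delta. \tag{11}$$

The left-hand side bounds both $\gamma\|z_{k+1}-\bar z\|$ and $\|g_{k+1}-\bar w\|$. Using $y_{k+1}-y_k=h(g_{k+1}-y_k)$ and (10), we obtain

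$$
\begin{aligned}
Y_{k+1}&\le(1-h(1-\theta))Y_k+hcD_k+h(1+c)\delta,\\
D_{k+1}&\le(1-\omega)D_k+\frac ht\big(2Y_k+cD_k+(1+c)\delta\big)+\chi\delta.
\end{aligned}\tag{12}
$$

Let $M=2c/\omega$, $V_k=Y_k+hMD_k$ and $\mu=1-\theta-2Mh/t$. For small $h$, we have $\mu>0$ and $1-\omega/2+ch/t\le1-h\mu$. Then (12) gives

$$V_{k+1}\le(1-h\mu)V_k+h\big[(1+c)(1+Mh/t)+M\chi\big]\delta. \tag{13}$$

Initially, $Y_0\le\gamma\|z_0-\bar z\|$ and $D_0\le(1+1/t)Y_0+\delta$. Thus (11) and (13) imply (8) for both variants.

Now let $\chi=0$, keep $\tau$ fixed, and let $h\to0$. By (13),

$$\limsup_k Y_k\le\Big(\frac{1+c}{1-\theta}+O(h)\Big)\delta.$$

By (12), $\limsup_k D_k\le O(h)\delta$. So (11) bounds the asymptotic gain by

$$\frac{1+c}{1-\theta}+O(h)=1+\frac{\lambda\gamma}{1-2p}+O(h).$$

Since $p\to q$ as $\tau\to t$, part (b) follows. ∎

*Remark 1.* All $w_k$ and $z_k$ stay within $C(\|z_0-\bar z\|+\|\mathbf v\|_\infty)$ of $\bar w$ and $\bar z$, respectively. The local form of Assumption 1 therefore gives local ISS, with $R$ replaced by its localization.

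### B. A Lower Bound for All Methods

The construction rests on one explicit map. Suppose $q\le1$ and put $A=\nu+2t-1$. Then

$$A-t=\nu(1-q)\ge0,\qquad A-1=\nu(1-2q). \tag{14}$$

For $u$ in $\ell_\infty$ or $\ell_\infty^n$, define

$$s(u)=\min\Big\{1,\ \frac1A\sup_j\max\{0,-u_j\}\Big\}.$$

Let $S(u)_1=s(u)$ and, for $j\ge2$,

$$S(u)_j=\operatorname{median}\Big\{-s(u),\ \frac{A+\min_{i<j}u_i}{t}-1,\ s(u)\Big\}. \tag{15}$$

**Lemma 2.** The map $S$ is $(1/t)$-Lipschitz, $S(0)=0$, and $\nu\|S(u)\|\le\|u-S(u)\|$ for all $u$.

*Proof.* Since $A\ge t$, all three entries in (15) are $(1/t)$-Lipschitz, and so is their median. Moreover, $\|S(u)\|=s(u)$ and $s(0)=0$.

Write $s=s(u)$ and $d=\|u-S(u)\|$, and suppose that $d<\nu s$. We show by induction that $S(u)_j=s$ for all $j$. This holds for $j=1$. If it holds for all $i<j$, then

$$\min_{i<j}u_i\ge s-d>(1-\nu)s=ts-(A-t)s\ge ts-(A-t).$$

The middle entry in (15) is therefore at least $s$, which completes the induction.

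It follows that $-u_j\le d-s$ for every $j$. But $d-s<(\nu-1)s<As$ and $As>0$. This contradicts the definition of $s(u)$. ∎

We now hide the solution in a sequence of signs. Let $B=\max\{1,A\}$. For a vector $\sigma$ with entries $\pm1$, put

$$T_\sigma(w)=\sigma\odot\big(B\mathbf 1+S(\sigma\odot w-B\mathbf 1)\big). \tag{16}$$

By Lemmas 1 and 2, this map defines a problem that satisfies Assumption 1, with $\bar z=B\sigma/\gamma$.

**Lemma 3.** Let the signs be independent and uniform. Run any method on this problem from $z_0=0$, with $v_k=-(B-1)\sigma/\gamma$.

- (a) On $\ell_\infty$, almost surely $\|z_k-\bar z\|\ge\|z_0-\bar z\|$ for all $k$.
- (b) On $\ell_\infty^n$, with probability at least $1/2$, this inequality holds for all $k\le n/4$.

*Proof.* With $u=\sigma\odot w_k-B\mathbf 1$, the method receives

$$z_{k+1}=\gamma^{-1}\sigma\odot(\mathbf 1+S(u)).$$

Call an index $j$ *wrong* for $w_k$ if $\sigma_j(w_k)_j\le0$. Then $u_j\le-B\le-A$, so $s(u)=1$ and $S(u)_i=-1$ for all $i>j$. Thus $z_{k+1}$ vanishes beyond coordinate $j$, and it is determined by $w_k$ and $\sigma_1,\dots,\sigma_j$.

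Fix the seed and reveal the signs in their natural order. At step $k$, reveal new signs only until some revealed index is wrong for $w_k$. By induction, $w_k$ is determined by the signs revealed before that step. Each new sign therefore ends the step with conditional probability at least $1/2$. The expected number of signs revealed in $K$ steps is at most $2K$.

On $\ell_\infty$, almost surely only finitely many signs are revealed at each step. On $\ell_\infty^n$, stop the process if all signs have been revealed. By Markov's inequality, this happens within $K\le n/4$ steps with probability at most $1/2$.

As long as some sign is unrevealed, the iterate has a zero coordinate. Every coordinate of $\bar z$ has modulus $B/\gamma=\|z_0-\bar z\|$, which proves both claims. ∎

**Theorem 2.** Let $\kappa\gamma\ge1$ and $Z=Z'=\ell_\infty$. For every method, there are a problem satisfying Assumption 1, starting points $z_0^i\ne\bar z$ with $z_0^i\to\bar z$, and constant disturbances $v^i$ with

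$$\|v^i\|=\begin{cases}\|z_0^i-\bar z\|/\Gamma^*,&q<1/2,\\ 0,&q\ge1/2,\end{cases}$$

such that, almost surely, the $i$-th run satisfies

$$\|z_k-\bar z\|\ge\|z_0^i-\bar z\|\qquad\text{for all }k.$$

In particular, for $q\ge1/2$ no method is locally convergent on all these problems. For $q<1/2$, none has an asymptotic gain below $\Gamma^*$, even locally.

*Proof.* Decreasing $\lambda$ shrinks the problem class, so we may assume $q\le1$. Identify $\ell_\infty$ with $\ell_\infty(\mathbb N\times\mathbb N)$. On block $i$, use the map

$$w\mapsto2^{-i}T_{\sigma^i}(2^iw),$$

with all signs independent. Taking suprema over the blocks shows that the product map satisfies the hypotheses of Lemma 1.

Let $z_0^i$ be $\bar z$ with block $i$ replaced by zero. Let $v^i$ equal $-2^{-i}(B-1)\sigma^i/\gamma$ on block $i$ and zero elsewhere. Then $\|z_0^i-\bar z\|=2^{-i}B/\gamma$. By (14), $B=1$ if $q\ge1/2$, and $B/(B-1)=\Gamma^*$ otherwise.

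Condition on the signs in all other blocks. After rescaling, Lemma 3(a) applies to block $i$ and gives the asserted inequality almost surely. There are only countably many runs, so Fubini's theorem provides one choice of signs that works for all of them. ∎

*Remark 2.* The growth of $\Gamma^*$ as $q\to1/2$ is not caused by sensitivity of the solution. For constant $v$, every equilibrium $z=R(r(z))+v$ of (2) satisfies $\|z-\bar z\|\le(1+\lambda\gamma)\|v\|$, by (5) with $w=r(z)$. This bound stays finite at the threshold.

### C. Finite Dimensions

In finite dimensions, stability can always be achieved, but its cost has two transitions.

**Theorem 3.** Consider Assumption 1 with $\dim Z'=n\ge2$.

- (a) For any norms, there is an ISS method with time constant $O(n)$ if $q<1$, and one with time constant $2^{O(n)}$ for every $q$.
- (b) Let $K=n/4$ if $1/2\le q<1$, and $K=2^{n-2}$ if $q\ge1$. For every method on $Z=Z'=\ell_\infty^n$, there are a problem and a point $z_0\ne\bar z$ such that, without disturbances and with probability at least $1/2$,
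$$\|z_k-\bar z\|\ge\|z_0-\bar z\|\qquad\text{for all }k\le K.$$

*Proof.* (a) The case $q<1$ is Lemma 6 in the appendix. For general $q$, a step at $w$ with answer $z$ gives the measured residual $\rho=\|w-r(z)\|$. By (7), it differs by at most $\delta$ from the true residual, which by (5) satisfies

$$\frac{\|w-\bar w\|}{1+\lambda\gamma}\le\|w-T(w)\|\le(1+\kappa\gamma)\|w-\bar w\|.$$

Start at $w=r(z_0)$. Given a pair $(w,\rho)$, test a $\rho/(2+2\kappa\gamma)$-net of the ball of radius $2(1+\lambda\gamma)\rho$ around $w$. Such a net needs at most $C^n$ points. Keep the pair with the smallest measured residual, the old pair included.

If $\rho\ge\delta$, the ball contains $\bar w$, so the new residual is at most $\rho/2+\delta$. If $\rho<\delta$, this bound is trivial. All iterates of the round lie within $C(\rho+\delta)$ of $\bar z$. Repeating the round gives (8).

(b) For $1/2\le q<1$, apply Lemma 3(b) with $B=1$ and average over $\sigma$.

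For $q\ge1$, write $w=(w_1,w')$ and take $\sigma\in\{\pm1\}^{n-1}$. Put $d=\min\{1,\|w'-\sigma\|\}$ and

$$T(w)=\big(t^{-1}\max\{|w_1|,d\},\ (1-d)\sigma\big),\qquad \bar w=(0,\sigma).$$

This map is $(1/t)$-Lipschitz and fixes $\bar w$. Its first coordinate equals $\|T(w)-\bar w\|$. Hence

$$\|w-T(w)\|\ge(1-t)\|T(w)-\bar w\|\ge\nu\|T(w)-\bar w\|,$$

and Lemma 1 applies. Start at $z_0=0$. When $d=1$, the answer does not depend on $\sigma$, and its error is at least $1/\gamma=\|z_0-\bar z\|$. A given $w$ has $d<1$ for at most one $\sigma$. For each seed, the first $2^{n-2}$ steps thus have $d=1$ for at least half of all sign vectors. Averaging proves the claim. ∎

*Remark 3.* For $1/2<q<1$, we have $A<1=B$. If $j$ is wrong for $w$, then $T_\sigma$ depends only on $\sigma_1,\dots,\sigma_j$ on the whole ball of radius $1-A$ around $w$. The linear lower bound therefore persists if the method also receives derivatives of the subproblem solution.

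### D. Uniform Convexity and Strong Regularity

Either of two stronger assumptions removes the barrier at $1/2$.

**Theorem 4.** Let Assumption 1 hold with $q<1$. There is an ISS method in each of the following cases.

- (a) $Z'$ is uniformly convex. The time constant depends only on $\kappa,\gamma,\lambda$ and the modulus of convexity.
- (b) $(f+F)^{-1}$ is single-valued and $\lambda$-Lipschitz. The time constant depends only on $\kappa,\gamma,\lambda$.

*Proof.* Part (a) is Lemma 6. For (b), let $P_\tau=\mathrm{id}-\tau T$, and let $\Delta$ denote the difference of values at two points. We have $\|\Delta w\|\ge t\|\Delta T\|$ and, by strong regularity, $\|\Delta P_1\|\ge\nu\|\Delta T\|$. For $\tau\in[0,1]$, it follows that

$$\|\Delta P_\tau\|\ge\max\{t-\tau,\ \nu-1+\tau\}\,\|\Delta T\|\ge\tfrac12\nu(1-q)\|\Delta T\|.$$

So whenever $P_\tau$ is bijective, $G_\tau=T\circ P_\tau^{-1}$ is Lipschitz with constant $L=2/(\nu(1-q))$.

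Apply Lemma 4 repeatedly, with $h=1/\lceil2L\rceil$, to reach $\tau=1$. Since $G_1(0)=\bar w$, estimate (18) with $x=0$ and $\eta=1/2$ turns any $y$ into a point $g$ with

$$\|g-\bar w\|\le\tfrac12\|y-\bar w\|+C\delta.$$

This takes a fixed number of steps, all within $C(\|y-\bar w\|+\delta)$ of $\bar z$. Iterating from $y=r(z_0)$ gives (8). ∎

*Remark 4.* The usual stagnation example for Krylov methods shows that $q<1$ is needed here for deterministic methods. Let $q\ge1$ and $T(w)=b+Uw/t$ on Euclidean $\mathbb R^n$, with $\|b\|=1$ and $U$ orthogonal. Lemma 1 gives a problem satisfying both (a) and (b), with $\|\bar w\|\le t/(1-t)$. Choose $U$ step by step to map $w_0,\dots,w_{n-2}$ into $b^\perp$. For these steps,

$$2\gamma\|z_{k+1}-\bar z\|\ge\|w_k-T(w_k)\|\ge\sqrt{1+\|w_k\|^2/t^2}-\|w_k\|\ge\sqrt{1-t^2}.$$

### E. Related Results

The analysis in [1] also permits models that vary with the iterate. For a fixed model, its small-gain condition is $q<0$.

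In a Hilbert space with $F=0$ and $H=\mathrm{id}$, Assumption 1 makes $f$ hypomonotone with constant $\gamma-1$ and gives a weak Minty condition with constant $\lambda$. Under conditions of this kind, the plain proximal point method needs a step above $2\lambda$, and relaxation lowers this to $\lambda$; see [3]–[5]. We therefore regard the Hilbert case of Theorem 4 as essentially known. Luke, Thao and Tam [7] also obtain convergence of expansive iterations from subregularity in Euclidean spaces. Theorem 2 shows that, in Banach spaces, neither relaxation nor memory nor randomization removes the factor two.

In general normed spaces, anchored iterations reduce the residual of an expansive map to a positive level; see Diakonikolas [8] and the subsequent improvement reported there. That level is governed by Goebel's minimal displacement bound [9]. Our map (15) is modelled on the shift-type examples of that theory. It must in addition have a fixed point and satisfy a global error bound with the exact constant. Hiding signs one at a time is a standard device from oracle complexity [10].

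Exponential lower bounds for expansive maps without an error bound go back to [11]. With an error bound, Natarajan [12] gave a maximum-norm algorithm whose cost is exponential in the dimension. The net search in Theorem 3(a) is of that kind. We are not aware of an earlier result giving the barrier $q=1/2$ for all methods, the gain (4), or the intermediate linear regime.

## IV. Applications

### A. Nonlinear Equations

Theorem 2 places the unknown information in $F$. The constant $1/2$ remains optimal when $F=0$ and the method may evaluate $f$ wherever it chooses.

**Corollary 1.** For every $q_0>1/2$, there are constants $\kappa=1$, $\gamma$ and $\lambda$ with $q=q_0$ for which the conclusion of Theorem 2 holds with an equation $f(z)=0$ and $H=\mathrm{id}$.

*Proof.* Let $\gamma=1+\frac23(q_0-\frac12)$. Take the product map $T$ from Theorem 2, built with $t=1/\gamma$ and with $\nu$ replaced by $\nu_0=2(1-t)$, so that $B=1$. Put $f=\mathrm{id}-T$. Its zero is $\bar z=\bar w$, and

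$$\|z-\bar z\|\le\|f(z)\|+\|T(z)-\bar z\|\le(1+1/\nu_0)\|f(z)\|.$$

With $\lambda=1+1/\nu_0$, we get $q=(\gamma-1)+\gamma/2=q_0$.

The method observes only the values $T(z_k)$. Start from $\bar z$ with block $i$ set to zero. The revealing argument of Lemma 3, applied to $z_0,z_1,\dots$, shows that almost surely every $z_k$ has a wrong index in block $i$. Hence $\|z_k-\bar z\|\ge2^{-i}=\|z_0-\bar z\|$. Fubini's theorem again fixes the signs. ∎

### B. Proximal and Multiplier Methods

The augmented Lagrangian method is a proximal point iteration in the multiplier. In our notation, the argument in [1] turns subregularity with constant $\lambda$ into the contraction factor

$$\theta=\frac{\lambda}{\varrho-\lambda}$$

for the penalty $\varrho$. It thus applies when $\varrho>2\lambda$. We show that this factor is exactly the best that subregularity alone can give.

Let $\mathcal M:X\rightrightarrows X$ satisfy $0\in\mathcal M(\bar z)$ and $\|z-\bar z\|\le\lambda\|p\|$ for all $p\in\mathcal M(z)$. Suppose that $J=(\mathrm{id}+\varrho\mathcal M)^{-1}$ is single-valued on $X$. No continuity of $J$ is assumed. A method now chooses $x_k$ and receives $z_{k+1}=J(x_k)+v_k$.

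**Proposition 1.** Let $\varrho\ge2\lambda$, $Y_0>0$ and $0\le\epsilon\le(1-\theta)Y_0$, and define $Y_{k+1}=\theta Y_k+\epsilon$.

- (a) If $\|z_0-\bar z\|\le Y_0$ and $\|\mathbf v\|_\infty\le\epsilon$, the choice $x_k=z_k$ gives $\|z_k-\bar z\|\le Y_k$ for all $k$.
- (b) For every deterministic method on $\ell_\infty$, there are an operator, a starting point and a disturbance satisfying these conditions for which $\|z_k-\bar z\|\ge Y_k$ for all $k$.

*Proof.* The error bound on $\mathcal M$ is equivalent to

$$\|J(x)-\bar z\|\le\frac\lambda\varrho\|x-J(x)\|=\frac\theta{1+\theta}\|x-J(x)\|. \tag{17}$$

This implies $\|J(x)-\bar z\|\le\theta\|x-\bar z\|$, which proves (a).

For (b), note that $Y_k$ is positive and nonincreasing. Put $\bar z_j=\sigma_jY_{j-1}$, $z_0=0$ and $v_k=-\epsilon\sigma$. If $x$ has no wrong index, let $J(x)=\bar z$. If its first wrong index is $j$, let

$$J(x)=\big(\bar z_1,\dots,\bar z_{j-1},\ (1+\theta)\bar z_j,\ \epsilon\sigma_{j+1},\epsilon\sigma_{j+2},\dots\big).$$

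Then $\|J(x)-\bar z\|=\theta Y_{j-1}$, while coordinate $j$ gives $\|x-J(x)\|\ge(1+\theta)Y_{j-1}$. So (17) holds, and $J$ is the resolvent of $\mathcal M(z)=\{(x-z)/\varrho:J(x)=z\}$.

Choose $\sigma_{k+1}$ recursively so that index $k+1$ is wrong for $x_k$. Then $z_{k+1}$ depends only on $\sigma_1,\dots,\sigma_{k+1}$, so the recursion is well defined. Coordinate $k+2$ of $z_{k+1}$ vanishes, whence $\|z_{k+1}-\bar z\|\ge Y_{k+1}$. ∎

We do not claim that these operators are optimality systems of nonlinear programs. The proposition shows that a smaller penalty, a faster rate or a smaller gain has to come from structure beyond subregularity.

## V. Conclusions

For a fixed Newton model and a strongly subregular solution, the small-gain condition can be relaxed to $\gamma<1/\kappa+1/(2\lambda)$ in Banach spaces, and no further. In $\ell_\infty$, the optimal asymptotic gain diverges at this boundary although the static sensitivity stays bounded. We leave open the optimal gain for other norms, and the exact threshold for ordinary equations at a fixed $\kappa\gamma>1$.

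## Appendix

We first give an inexact version of the classical method of continuity. For $\tau\in[0,1]$, let $P_\tau=\mathrm{id}-\tau T$. If $P_\tau$ is bijective, let $G_\tau=T\circ P_\tau^{-1}$, and note that $G_\tau((1-\tau)\bar w)=\bar w$.

Call $\tau$ *accessible* if $P_\tau$ is bijective and, for each $\eta>0$, there is a procedure with the following properties. It uses a fixed number of steps (6). Given $x,y\in Z'$, it returns $g$ with

$$\|g-G_\tau(x)\|\le\eta E+C\delta,\qquad E=\|x-(1-\tau)\bar w\|+\|y-\bar w\|. \tag{18}$$

Its iterates lie within $C(E+\delta)$ of $\bar z$. The procedure and $C$ depend only on $\eta,\tau,\kappa,\gamma,\lambda$. By (7), $\tau=0$ is accessible with the single step $w=x$.

**Lemma 4.** Let $\tau$ be accessible and let $G_\tau$ be $L$-Lipschitz, with $L$ depending only on $\kappa,\gamma,\lambda$. If $0<h\le1-\tau$ and $hL<1$, then $\tau+h$ is accessible. In particular, every $\tau\in[0,t)$ is accessible.

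*Proof.* The solutions $w$ of $P_{\tau+h}(w)=x$ correspond bijectively, through $g=T(w)$ and $w=P_\tau^{-1}(x+hg)$, to the fixed points of the contraction $g\mapsto G_\tau(x+hg)$. So $P_{\tau+h}$ is bijective, and $G_{\tau+h}$ is Lipschitz with constant $L'=L/(1-hL)$.

Start at $g_0=y$. Compute $g_{i+1}$ by the procedure for $\tau$, with inputs $x+hg_i$ and $y$ and accuracy $\eta'$. Let $E$ refer to the level $\tau+h$, and put $e_i=\|g_i-G_{\tau+h}(x)\|$. Then $e_0\le(1+L')E$. In call $i$, the quantity corresponding to $E$ is at most $(1+hL')E+he_i$. Therefore

$$e_{i+1}\le h(L+\eta')e_i+\eta'(1+hL')E+C\delta.$$

Taking $\eta'$ small and then $i$ large gives (18). All $e_i$ are at most $C(E+\delta)$, which bounds the iterates. The last claim follows because $G_0=T$ is $(1/t)$-Lipschitz. ∎

**Lemma 5.** Let $q<p<1$. With a fixed number of steps, all within $C(\|y-\bar w\|+\delta)$ of $\bar z$, one can compute from any $y$ a point $g$ with

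$$\|g-\bar w\|\le p\|y-g\|+C_1\delta, \tag{19}$$

where $C_1$ depends only on $p,\kappa,\gamma,\lambda$.

*Proof.* Choose $\tau<t$ with $p'=(1-\tau)/\nu<p$. Let $w=P_\tau^{-1}((1-\tau)y)$ and $g^*=T(w)$. Then $w-T(w)=(1-\tau)(y-g^*)$, so (5) gives $\|g^*-\bar w\|\le p'\|y-g^*\|$.

Apply (18) with $x=(1-\tau)y$ and $\eta=(p-p')/16$. Here $E\le2\|y-\bar w\|\le4\|y-g^*\|$. It follows that $\|g-g^*\|\le8\eta\|y-g\|+2C\delta$. Finally,

$$\|g-\bar w\|\le p'\|y-g\|+2\|g-g^*\|,$$

which gives (19). ∎

The last lemma uses standard cutting-plane schemes. We need Grünbaum's theorem [13]: a closed half-space whose boundary contains the centroid of a convex body contains at least the fraction $1/e$ of its volume.

**Lemma 6.** Let $q<1$. If $\dim Z'=n$, there is an ISS method with time constant $O(n)$. If $Z'$ is uniformly convex, there is one whose time constant depends only on $\kappa,\gamma,\lambda$ and the modulus of convexity.

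*Proof.* Fix $p=(1+q)/2$ and $\vartheta=(1-p)/8$. A call of Lemma 5 at $y$ gives a number $\rho=\|y-g\|$ with

$$(1-p)\rho-C_1\delta\le\|y-\bar w\|\le2\rho+C_1\delta. \tag{20}$$

A round starts from such a pair $(y_0,\rho_0)$ and the closed ball $K_1$ of radius $3\rho_0$ around $y_0$. For $i=1,\dots,m$, select $y_i\in K_i$ as follows. In finite dimensions, take the centroid. In the uniformly convex case, take the point nearest to $y_0$. If $K_i$ has empty interior, take $y_i=y_0$ instead.

Compute $g_i$ and $\rho_i$ by Lemma 5. Choose a functional $\phi_i$ of norm one with $\phi_i(y_i-g_i)=\rho_i$, and set

$$K_{i+1}=\{x\in K_i:\phi_i(y_i-x)\ge\vartheta\rho_0\}.$$

The round returns the pair with the smallest $\rho_i$, $0\le i\le m$. We claim that, for suitable $m$,

$$\min_{0\le i\le m}\rho_i\le\max\{\rho_0/2,\ C_1\delta/(2\vartheta)\}. \tag{21}$$

Suppose not. Then $\rho_i>\rho_0/2$ for all $i$, and $C_1\delta<2\vartheta\rho_0$. By (19),

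$$\phi_i(y_i-\bar w)\ge(1-p)\rho_i-C_1\delta>2\vartheta\rho_0.$$

Together with (20), this shows that every $K_i$ contains the ball of radius $\vartheta\rho_0$ around $\bar w$.

In dimension $n$, Grünbaum's theorem now gives $(1-1/e)^m\ge(\vartheta/3)^n$. This is false for $m=\lceil3n\log(3/\vartheta)\rceil$.

In the uniformly convex case, let $d_i=\|y_i-y_0\|$. These numbers are nondecreasing and at most $3\rho_0$, and $d_2\ge\vartheta\rho_0$. The points $y_i$ and $y_{i+1}$ are at least $\vartheta\rho_0$ apart, and their midpoint lies in $K_i$. Hence $d_i\le(1-\xi)d_{i+1}$, where $\xi>0$ is the modulus of convexity at $\vartheta/3$. This gives $(1-\xi)^{m-2}\ge\vartheta/3$, which is false for large $m$. So (21) holds in both cases.

Begin with a call at $y=r(z_0)$. By (20), its residual is at most $C(\|z_0-\bar z\|+\delta)$. By (20) and Lemma 5, all iterates of a round lie within $C(\rho_0+\delta)$ of $\bar z$. Iterating (21) gives (8) with $N=O(m)$. ∎

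## References

[1] T. Cunis and I. Kolmanovsky, "Input-to-state stability of Newton methods for generalized equations in nonlinear optimization," arXiv:2403.16165, 2024.

[2] A. L. Dontchev and R. T. Rockafellar, *Implicit Functions and Solution Mappings*, 2nd ed. Springer, 2014.

[3] A. N. Iusem, T. Pennanen, and B. F. Svaiter, "Inexact variants of the proximal point algorithm without monotonicity," *SIAM J. Optim.*, vol. 13, 2003.

[4] P. L. Combettes and T. Pennanen, "Proximal methods for cohypomonotone operators," *SIAM J. Control Optim.*, vol. 43, 2004.

[5] A. Alacaoglu, D. Kim, and S. J. Wright, "Revisiting inexact fixed-point iterations for min-max problems: Stochasticity and structured nonconvexity," in *Proc. ICML*, 2024.

[6] B. Halpern, "Fixed points of nonexpanding maps," *Bull. Amer. Math. Soc.*, vol. 73, 1967.

[7] D. R. Luke, N. H. Thao, and M. K. Tam, "Quantitative convergence analysis of iterated expansive, set-valued mappings," *Math. Oper. Res.*, vol. 43, 2018.

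[8] J. Diakonikolas, "Pushing the complexity boundaries of fixed-point equations: Adaptation to contraction and controlled expansion," arXiv:2506.17698, 2025.

[9] K. Goebel, "On the minimal displacement of points under Lipschitzian mappings," *Pacific J. Math.*, vol. 45, 1973.

[10] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[11] M. D. Hirsch, C. H. Papadimitriou, and S. A. Vavasis, "Exponential lower bounds for finding Brouwer fixed points," *J. Complexity*, vol. 5, 1989.

[12] B. K. Natarajan, "Condition-sensitive computation of approximate fixed points," *J. Complexity*, vol. 9, 1993.

[13] B. Grünbaum, "Partitions of mass-distributions and of convex bodies by hyperplanes," *Pacific J. Math.*, vol. 10, 1960.
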